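# Consistent and Calibrated Learning to Defer with Linear Scorers on Arbitrary Real Inputs in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent surrogate losses for learning to defer recover the best deferral rule when they are minimized over all measurable functions. With linear scorers they can fail, and the published algorithms that compete with the best linear system on $\mathbb R^d$ take time exponential in $d$. We give a subexponential algorithm. For a fixed number of classes and fixed $\varepsilon$, it uses $\exp(\tilde O(d^{23/24}))$ examples and arithmetic operations, and its risk is within $\varepsilon$ of that of the best linear system. It also returns a bounded, calibrated probability estimator. The inputs, labels and expert are arbitrary: we assume no margin, no realizability and no bound on numerical precision. To our knowledge, this is the first $2^{o(d)}$-time algorithm even for agnostically learning one halfspace on $\mathbb R^d$. The main step constructs, for any finite set of real points, subexponentially many features that approximate every halfspace.

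## 1 Introduction

In learning to defer (L2D), a model either predicts a label or passes the input to an expert. Mozannar and Sontag [2] introduced a consistent surrogate loss for this task. Verma and Nalisnick [3] asked for valid probability estimates as well, and Cao et al. [1] obtained both properties with an asymmetric softmax.

These guarantees concern unrestricted scoring functions. In practice the scorers are restricted, often to linear maps of a fixed representation. Mozannar et al. [5] showed that consistent surrogates can then fail even when a linear system makes no errors. They proved that finding a good linear system is NP-hard and proposed an integer program for it. Their hardness result leaves room for a learner whose output is not linear. Can such a learner match the best linear system on every distribution, substantially faster than exhaustive search?

We show that it can. Our contributions are as follows.

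- In Section 3, we give a protocol of $\tilde O(d^{23/24})$ expected bits that reduces any halfspace, on most of any finite point set, to halfspaces with a margin.
- In Section 4.1, we turn the protocol into $\exp(\tilde O(d^{23/24}))$ features that approximate every halfspace. Their number depends on neither the number of points nor their precision.
- In Section 4.2, we obtain a consistent and calibrated L2D algorithm of the same complexity. Its risk guarantee also covers several experts and general bounded costs.

All proofs are in the appendices. Appendix H discusses limitations.

## 2 Preliminaries

### 2.1 Problem Setting

An example consists of an input $X\in\mathbb R^d$, a label $Y\in[K]$ and an expert prediction $M\in[K]$. A rule $f:\mathbb R^d\to[K]\cup\{\bot\}$ has risk
$$R(f)=\Pr\big(f(X)\notin\{Y,\bot\}\big)+\Pr\big(f(X)=\bot,\ M\ne Y\big).$$
More generally, there are $A$ actions, each example carries a cost vector $c\in[0,1]^A$, and $R(f)=\mathbb E\,c_{f(X)}$.

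Let $\mathcal F_k$ be the class of rules that are arbitrary functions of $k$ affine halfspaces. With $k=\binom{K+1}2$, it contains every rule that selects the largest of $K+1$ affine scores, with ties broken in a fixed order. It also contains every linear classifier–rejector pair. Our goal is a rule of risk at most $\inf_{f\in\mathcal F_k}R(f)+\varepsilon$.

We count arithmetic operations on real numbers. Elementary functions, symmetric eigendecomposition, and uniform and Gaussian sampling are treated as primitives. The notation $\tilde O$ hides powers of $\log(dk/\varepsilon)$.

### 2.2 Surrogate Losses and Probability Estimators

The surrogates in [1–4] are consistent over all measurable scorers. Those in [5, 6] are also consistent for suitable restricted classes containing a rule of zero risk, but they are nonconvex.

As in [1], a probability estimator is a map $\hat p:\mathbb R^d\to\Delta^K\times[0,1]$ that estimates the conditional mean of $Z=(e_Y,\mathbf 1[M=Y])$. Its plug-in rule selects the largest coordinate, with the last coordinate meaning deferral. Its calibration error is
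$$\mathbb E\,\big\|\mathbb E[Z\mid\hat p(X)]-\hat p(X)\big\|_1 .$$

### 2.3 Algorithms for Linear Rules

Agnostic learning of a halfspace is the case $k=1$, $A=2$. Under standard hardness assumptions it has no polynomial-time algorithm [12, 13]. Polynomial regression applies when the input distribution is well behaved or there is a large margin [10, 11].

Two recent lines of work are closest to ours.

- Alman, Patel and Servedio [7] learn functions of a fixed number of halfspaces on $\mathbb R^d$ in time $2^{\tilde O(\sqrt d)}$. Lu [8] obtains $2^{O(\sqrt d)}$ for intersections of two. Both require noiseless labels.
- Esfandiari and Hajiaghayi [9] allow arbitrary labels and obtain time $2^{O(d/\log\log d)}$. Their method uses the discreteness of $\{0,1\}^d$.

We allow arbitrary labels and real inputs together. For fixed $k$ and $\varepsilon$, our bound also improves on [9] over the cube.

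## 3 The Problem with Unbounded Precision

A halfspace with margin $\gamma$ is approximated by a polynomial of degree about $1/\gamma$. A Forster transform [14, 15] produces a margin of order $1/\sqrt d$, but possibly on only a $1/d$ fraction of the points. The other points may lie at exponentially smaller distances from the boundary. Removing the first group and transforming again can take about $d$ stages, each depending on the unknown halfspace.

With noiseless labels, one region where the target is known gives a weak learner [7]. With arbitrary labels, the target may be wrong on that region. We therefore have to account for almost every point, while guessing only $o(d)$ bits. We express this as a communication problem.

**Definition 1** (Margin protocol). Alice and Bob share nonzero points $x_1,\dots,x_n\in\mathbb R^d$ and random coins. Alice knows a vector $a$ with $\langle a,x_i\rangle\ne0$ for all $i$. Bob knows a uniformly random index $i$. After exchanging a transcript $\pi$, Bob outputs $\phi_\pi(i)$ and Alice outputs $u_\pi$, both in the unit ball of $\mathbb R^{d+1}$. The protocol *errs at margin* $\gamma$ unless
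$$\operatorname{sgn}\langle a,x_i\rangle\cdot\langle u_\pi,\phi_\pi(i)\rangle\ge\gamma .$$

Given the coins, let $S_\pi$ be the set of indices for which Bob's messages agree with $\pi$. Neither $S_\pi$ nor $\phi_\pi$ depends on $a$.

**Theorem 1** (Sublinear communication at any precision). There is a protocol of expected length at most $L=\tilde O(d^{23/24}/\varepsilon^6)$ that errs at margin $1/L$ with probability at most $\varepsilon$. For every bit string $\pi$, both $S_\pi$ and $\phi_\pi$ can be computed in expected time $\operatorname{poly}(n)\exp(\tilde O(|\pi|+d^{13/24}))$.

The protocol works in rounds. The *gain* of a round is the probability that the protocol stops in it. A round has *rate* $L$ if its expected length is at most $L$ times its gain, and its probability of stopping in error is at most $\varepsilon$ times its gain.

**Lemma 1** (One round). For every current set of indices and every $a$, there is a round of rate $L=\tilde O(d^{23/24}/\varepsilon^6)$ at margin $1/L$.

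The proof combines three ideas.

1. **Long messages are sent rarely.** If the points far from the boundary account for much of the variance in many directions, or many of them share a direction, a short exchange places them in a small set. Alice sends a long message only when Bob's point lies in that set.
2. **One subspace covers all scales.** Otherwise, after Alice marks a few points, one low-dimensional subspace approximates *every* vector compatible with her message. This step removes the dependence on precision.
3. **Concentration near the boundary reveals the halfspace.** When many points are near the boundary and many are far from it, a Fourier coefficient is large. Bob uses this coefficient to denoise a very noisy, and therefore cheap, description of $a$.

Several tools are borrowed. We use Forster decompositions [16], barycentric spanners [17], the sampling lemma of Gärtner and Welzl [18], and communication by rejection sampling [20]. Gaussian guesses weakly correlated with the target appear in [7]. Our denoising identity is related to the Stein identities of non-Gaussian component analysis [19].

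## 4 Consistent Learning to Defer in Subexponential Time

### 4.1 Features That Approximate Every Halfspace

Enumerating short transcripts eliminates Alice.

**Theorem 2** (Universal features). Let $F=\exp(\tilde O(d^{23/24}/\varepsilon^7))$. Given any $x_1,\dots,x_n\in\mathbb R^d$, a randomized algorithm constructs at most $F$ functions $[n]\to[-1,1]$ in expected time $\operatorname{poly}(n,F)$. For every affine halfspace $h:\mathbb R^d\to\{\pm1\}$, there is a linear combination $p$ of these functions with $|p|\le1$, coefficients of total absolute value at most $F$, and
$$\mathbb E\,\frac1n\sum_{i=1}^n|p(i)-h(x_i)|\le\varepsilon .$$

### 4.2 Risk and Calibration Guarantees

**Theorem 3** (Main result). There is an algorithm that, for every distribution on $\mathbb R^d\times[0,1]^A$, returns with probability at least $1-\beta$ a rule $\hat f$ satisfying
$$R(\hat f)\le\inf_{f\in\mathcal F_k}R(f)+\varepsilon .$$
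Its sample size, training time and prediction time are at most
$$\exp\!\big(\tilde O(d^{23/24}k^8/\varepsilon^7)\big)\cdot\operatorname{poly}\big(A,\log(1/\beta)\big).$$
For L2D, $\hat f$ can be taken to be the plug-in rule of an estimator $\hat p:\mathbb R^d\to\Delta^K\times[0,1]$ with calibration error at most $\varepsilon$. This estimator is the asymmetric softmax [1] of explicit scores.

Once the features are built, the learner minimizes a convex surrogate. Up to $\varepsilon$, it matches every rule that selects the largest of $K+1$ linear scores, whichever loss was used to train those scores.

### 4.3 Connection with Matrix Rigidity

Because Theorem 2 allows arbitrary real coordinates, it also gives a lower bound for probabilistic sign-rank [23]. We know of no earlier superlinear bound in $\ell$ at constant error.

**Corollary 1.** Fix $c>0$. If the signs of a real matrix of rank $d$ agree with the $2^\ell\times2^\ell$ Walsh–Hadamard matrix on a $\frac12+c$ fraction of the entries, then $d\ge\ell^{24/23-o(1)}$.

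## 5 Conclusion

The best linear deferral system can be matched in subexponential time, with calibrated estimates and without assumptions on the data. The reason is that halfspaces on any set of real points have a subexponential approximate basis that can be built without labels. Whether the exponent $23/24$ can be lowered to the noiseless exponent $1/2$ remains open.

## A Conventions and Basic Tools

We assume $\varepsilon\le1/10$ and, by padding, that $d$ exceeds a large constant. Put
$$\Gamma=d^{1/24},\qquad N=\Gamma^{11},\qquad \zeta=(\varepsilon/d)^{20}.$$
*Cost* means expected number of bits. Every step uses fresh public coins, and Bob's random choices use separate public coins for each index. Given the coins used so far and the transcript, his index is therefore uniform on a set known to both players. We identify indices with points, counted with multiplicity.

### A.1 Normalization

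We use two published results.

**Forster transform** ([15], as stated in [7, Theorem 8]). Given a multiset $S\subset\mathbb R^d\setminus\{0\}$, a randomized algorithm with running time $\operatorname{poly}(|S|,d)$ finds the following with high probability:

- a subspace $V$ of dimension $d'\ge1$ containing at least a $d'/d$ fraction of $S$;
- an invertible map $B$ on $V$ such that the vectors $Bx/\|Bx\|$, for $x\in S\cap V$, have second-moment matrix between $\frac1{2d'}I$ and $\frac3{2d'}I$.

The output can be checked, so we repeat the algorithm until it succeeds.

**Matrix Chernoff bound** [21]. Let $G$ be a sum of independent positive semidefinite matrices of dimension at most $d$, each of norm at most $b$.

- If $\mathbb EG\succeq\mu I$, then $\Pr(\lambda_{\min}(G)\le\mu/2)\le de^{-\mu/(8b)}$.
- If $\mathbb EG\preceq\mu I$, then $\Pr(\|G\|\ge2\mu)\le de^{-\mu/(3b)}$.

Each round starts by applying the Forster transform repeatedly to partition the current set. Each part takes at least a $1/d$ fraction of what remains, so Bob names his part at cost $O(\log d)$. Call this part $S$. After a change of coordinates in its span and positive rescalings of its points,
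$$\|x\|^2\le d\quad(x\in S),\qquad \tfrac13I\preceq\mathbb E\,xx^\top\preceq I. \tag{1}$$
Alice transforms $a$ accordingly, which preserves all signs.

Let $\nu$ be the uniform distribution on $S$, and write
$$z(x)=\langle a,x\rangle,\quad \Sigma(E)=\mathbb E[\mathbf 1_E\,xx^\top],\quad T(t)=\mathbb E\min(z^2,t^2),\quad \Phi_t=1+dT(t)/t^2 .$$
Alice may rescale $a$ without telling Bob, so she never has to send an absolute scale.

We will use the following dyadic pigeonhole bound. If $0\le\chi\le b$, $\mathbb E\chi^2\ge s$ and $b^2/s\le\operatorname{poly}(d)$, then
$$\text{some }h\in(0,b]\text{ satisfies }\ h^2\Pr(\chi\ge h)=\Omega(s/\log d). \tag{2}$$
Indeed, values below $\sqrt{s/2}$ contribute at most $s/2$, and $O(\log d)$ dyadic intervals cover the other values.

### A.2 Naming points

A positive integer $j$ can be sent in $O(1+\log j)$ bits. Alice names a uniform point of a set $E\subseteq S$ by sending the position of the first public sample from $\nu$ that lies in $E$. The cost is $O(1+\log(1/\nu(E)))$.

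Bob has a similar operation, which we call the *pointer*. Let $y=y(x)$ be a commonly known map with $\|y\|^2\le d$ and $\mathbb Eyy^\top\preceq\kappa I$, where $\kappa\ge1$. At cost $O(\log d)$, Bob either passes or names a point $x'$, with
$$\Pr(x'\mid x)=\nu(x')\,\frac{\langle y,y'\rangle^2}{\kappa d}. \tag{3}$$
To do so, let $s=\mathbb E_{x'}\langle y,y'\rangle^2\le\kappa d$. He passes with probability $1-s/(\kappa d)$. Otherwise he accepts each public sample with probability $\langle y,y'\rangle^2/d^2$ and sends the first accepted position. Counting a pass as zero, the expected position is at most $d$.

### A.3 Anchors and offsets

An *anchor* is a pair $(U,r)$, where $U$ is a subspace known to both players and $r$ is a vector known to Alice with $a-r\in U$.

**Lemma 2** (Anchor by sampling). For every $t>0$, Alice can establish an anchor with $\|r\|^2=O(T(t))$. Both its cost and its dimension are $\tilde O(\Phi_t)$.

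*Proof.* Draw public pools of $s=\Theta(d\log d)$ points, and let $G=\frac1s\sum_ix_ix_i^\top$. By the Chernoff and Markov inequalities, a pool satisfies
$$G\succeq I/6,\qquad \frac1s\sum_i\min(z(x_i)^2,t^2)\le4T(t)$$
with probability at least $1/2$. Alice names the first such pool. She marks its points with $|z|>t$, of which there are at most $4sT(t)/t^2$.

Let $U$ be spanned by the vectors $G^{-1}x_i$ for marked $i$. Since $a=\frac1s\sum_iz(x_i)G^{-1}x_i$, we can take $r$ to be the part of this sum over unmarked points. This vector is the least-squares fit to the values $z(x_i)\mathbf 1[i\text{ unmarked}]$. Hence $r^\top Gr\le4T(t)$. ∎

Let $[\,\cdot\,]$ denote clipping to $[-1,1]$.

**Lemma 3** (Offset). Let $(U,r)$ be an anchor, and let $H$ be an integer with $1+\sqrt d\|r\|\le H\le d^2$. At cost $\tilde O(1+\dim U)$, Bob obtains a function $o:S\to[-H,H]$ such that
$$\Pr\Big(\big|[o(x)+\langle r,x\rangle]-[z(x)]\big|>\zeta\Big)\le\zeta .$$

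*Proof.* Alice sends $H$. Cover $\mathbb R$ by $(-\infty,-H]$, $[H,\infty)$ and a grid of closed intervals of length at most $\zeta$ between them. Let $I_x$ be an interval containing $\langle a-r,x\rangle$.

Draw $s=\lceil\dim U/\zeta\rceil$ public points. Let $\hat b$ be the minimum-norm vector of $U$ with $\langle\hat b,x\rangle\in I_x$ at these points. It exists because $a-r$ is feasible. By the optimality conditions and Carathéodory's theorem, at most $\dim U$ tight constraints determine $\hat b$. Alice sends their positions and endpoints, and Bob recovers $\hat b$ as the minimum-norm solution of those equalities.

Among $s+1$ constraints, at most $\dim U$ change the solution when deleted. By symmetry, a fresh point violates its constraint with probability at most $\zeta$.

Let $o(x)$ be $\langle\hat b,x\rangle$ clipped to $[-H,H]$. Since $|\langle r,x\rangle|\le H-1$, clipping $\langle a-r,x\rangle$ to $[-H,H]$ does not change $[z(x)]$. The claim follows. ∎

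**Lemma 4** (Sending a long message rarely). Fix $h>0$. Suppose that an exchange of cost $c$ determines an event $\mathcal E$ with
$$\Pr(\mathcal E)\le q,\qquad \Pr(\mathcal E,\ |z|\ge h)\ge g\ge d^{-10}.$$
Then there is a round of rate $\tilde O\big((1+c+q\Phi_h)/g\big)$.

*Proof.* Rescale so that $h=1$. With fresh coins, Alice prepares the following message for the whole set $S$. It starts with an anchor from Lemma 2 for $t=1$ and an offset from Lemma 3.

It then builds a vector $\hat r$, starting from $0$. While at least a $\zeta$ fraction of the points have $|\langle r-\hat r,x\rangle|>1/8$, Alice names one of them and the sign of its error. Both players add the corresponding vector $\pm x/(8d)$ to $\hat r$. Each update lowers $\|r-\hat r\|^2$ by at least $1/(64d)$. The entire message therefore costs $\tilde O(\Phi_1)$.

Alice sends it only if $\mathcal E$ occurs. Bob then stops if $|o(x)+\langle\hat r,x\rangle|\ge1/2$. He outputs $\phi=\pm e_1$ according to the sign of this number, and Alice outputs $e_1$.

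Outside an event of probability $2\zeta$, every sign he outputs is correct, and he stops whenever $\mathcal E$ occurs and $|z|\ge1$. The gain is at least $g-2\zeta$ and the error is at most $2\zeta$. ∎

## B Sparse Sets with Large Variance

**Lemma 5.** Let $E\subseteq\{|z|\ge h\}$. Put $\delta=\nu(E)$, $m=d\delta$, $\Phi=\Phi_h$ and $W=\|\Sigma(E)\|_F^2$.

(a) If $W\ge d^{-2}$, there is a round of rate $\tilde O((d+m\Phi)/W)$.

(b) Suppose that $m\ge1$ and that a unit vector $v$ satisfies $\langle v,x\rangle^2\ge\eta/\delta$ on $E$, where $\eta\ge1/d$. Then there is a round of rate
$$\tilde O\Big(\eta^{-2}\big(d/\sqrt m+\sqrt{d\Phi}\big)\Big).$$

*Proof.* (a) Bob uses the pointer with $y=x$ and $\kappa=1$. Alice announces whether he named a point of $E$. By (3), this event has probability at most $\delta$, and its intersection with $\{x\in E\}$ has probability $W/d$. Apply Lemma 4.

(b) We have $\eta\le v^\top\Sigma(E)v\le1$, so $W\ge\eta^2$. Put
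$$W_0=\eta^2\sqrt{m(d+m\Phi)/d}.$$
If $W>W_0$, part (a) gives the result. Assume therefore that $W\le W_0$.

Write $\bar x=\operatorname{sgn}(\langle v,x\rangle)x$ and $\mu=\mathbb E[\bar x\mid E]$. Then $\|\mu\|^2\ge\eta/\delta$. Alice names $s=\lceil128W_0/\eta^3\rceil$ independent points of $E$ with their signs. Let $\hat\mu$ be their signed average. She also sends a power of two $\tau\in[\|\mu\|^2/8,\|\mu\|^2/4]$. Bob announces whether $\mathcal E=\{|\langle x,\hat\mu\rangle|\ge\tau\}$ occurs.

Conditionally on $E$, the variable $\langle\bar x,\mu\rangle$ has mean $\|\mu\|^2$ and second moment at most $\|\mu\|^2/\delta$. By Cauchy–Schwarz, it is at least $\|\mu\|^2/2$ with probability at least $\eta/4$. Also,
$$\mathbb E[\langle x,\hat\mu-\mu\rangle^2\mid E]\le\frac{W}{\delta^2s}.$$
Thus $|\langle x,\hat\mu-\mu\rangle|>\|\mu\|^2/4$ has conditional probability at most $16W/(\eta^2s)\le\eta/8$. It follows that $\Pr(\mathcal E,\ x\in E)\ge\eta\delta/8$.

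By (1) and Chebyshev's inequality,
$$\Pr(\mathcal E)\le\frac{64(\|\mu\|^2+d/s)}{\|\mu\|^4}=O\Big(\frac\delta\eta+\frac{d\delta^2}{s\eta^2}\Big).$$
Lemma 4 gives rate
$$\tilde O\Big(\frac{dW_0}{\eta^4m}+\frac d{\eta m}+\frac\Phi{\eta^2}+\frac{m\Phi}{W_0}\Big).$$
Substituting $W_0$ and using $\Phi\le d+1$ proves the claim. ∎

## C One Subspace for All Scales

Let $t$ satisfy $T(t)/t^2=N/d$. Such a $t$ exists because this ratio is continuous and decreases from $1$ to $0$. Define
$$O=\{|z|>t\},\qquad C=\{x\in O:x^\top\Sigma(O)x\ge d/\Gamma^8\},$$
$$w=\lceil36\Gamma\rceil,\qquad \rho=\frac1{48(w+1)}.$$
At this $t$, Lemma 2 costs $\tilde O(\Gamma^{11})$. The next lemma saves a factor $\Gamma$, however many scales the values of $z$ on $O$ occupy.

**Lemma 6.** Suppose that $\|\Sigma(O)\|_F^2\le\Gamma$ and $\|\Sigma(O\setminus C)\|\le\rho$. At cost $\tilde O(\Gamma^{10})$, Alice can establish an anchor with $\dim U\le w$ and $\|r\|^2=O(\Gamma^2T(t))$. Bob computes $U$ in time $\exp(\tilde O(\Gamma^{13}))$.

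*Proof.* **The message.** Since $\mathbb E[\mathbf 1_O\,x^\top\Sigma(O)x]\le\Gamma$, we have $\nu(C)\le\Gamma^9/d$. At most $w$ eigenvalues of $\Sigma(O)$ exceed $1/6$. Hence $\Sigma(S\setminus C)\succeq I/6$ as a quadratic form on some subspace $V_0$ of codimension at most $w$.

Draw public pools $P_0$ of $s=\Theta(d\log d/\rho)$ points. For $Q\subseteq P_0$, put $G(Q)=\frac1s\sum_{x\in Q}xx^\top$. By the Chernoff and Markov inequalities, the following hold together with probability at least $1/2$:

1. $G(P_0\setminus C)\succeq I/12$ on $V_0$;
2. $\|G(P_0\cap(O\setminus C))\|\le2\rho$;
3. $|P_0\cap C|\le10s\Gamma^9/d$;
4. $\frac1s\sum_{x\in P_0}\min(z(x)^2,t^2)\le10T(t)$.

Alice names the first such pool and lists $P_0\cap C$. This costs $\tilde O(\Gamma^{10})$ and is her entire message.

**Bob's search.** Let $P=P_0\setminus C$. Let $V$ be spanned by the eigenvectors of $G(P)$ with eigenvalue at least $1/12$. By condition 1, its codimension $w'$ is at most $w$.

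Call $Q\subseteq P$ *admissible* if $|Q|\le10sN/d$ and $\|G(Q)\|\le2\rho$. For any $Q\subseteq P$, define the seminorm
$$\|b\|_Q^2=b^\top G(P\setminus Q)\,b .$$
If $Q$ is a union of at most $w+1$ admissible sets, the choice of $\rho$ gives
$$\|v\|_Q^2\ge\|v\|^2/24\qquad(v\in V). \tag{4}$$

We claim that some union $Q_0$ of at most $w$ admissible sets satisfies
$$\|b\|_{Q_0}\le4w\|b\|_Q\qquad\text{for every vector }b\text{ and every admissible }Q. \tag{5}$$

Fix $\Lambda>0$. Let $\mathcal B$ be the set of vectors $b$ with $\|b\|\le\Lambda$ and $\|b\|_Q\le1$ for some admissible $Q$. This set is compact and contains a neighborhood of $0$. Choose $b_1,\dots,b_{w'}\in\mathcal B$ to maximize the absolute determinant of their images modulo $V$. Let $Q_j$ be an admissible set with $\|b_j\|_{Q_j}\le1$, and put $Q_0=\bigcup_jQ_j$.

Take an admissible $Q$ and $b\in\mathcal B$ with $\|b\|_Q\le1$. By Cramer's rule,
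$$b=\sum_jc_jb_j+v,\qquad |c_j|\le1,\quad v\in V.$$
Deleting more points can only decrease the seminorm, so $\|v\|_{Q\cup Q_0}\le w+1$. By (4),
$$\|v\|_{Q_0}^2\le\|v\|_{Q\cup Q_0}^2+2\rho\|v\|^2\le(1+48\rho)(w+1)^2\le2(w+1)^2 .$$
Therefore $\|b\|_{Q_0}\le w+\sqrt2(w+1)\le4w$. There are finitely many possible sets $Q_0$, so one works for arbitrarily large $\Lambda$. Homogeneity now proves (5).

Condition (5) is a finite list of matrix inequalities that do not involve $a$. Admissible sets have size $\tilde O(\Gamma^{12})$. Bob can therefore find a suitable $Q_0$ by exhaustive search in time $\exp(\tilde O(\Gamma^{13}))$.

**The anchor.** Let $U$ be the orthogonal complement of $V$ for the bilinear form $G(P\setminus Q_0)$. By (4), $U$ is complementary to $V$ and has dimension $w'$. Write $a=b+r$ with $b\in U$ and $r\in V$.

By conditions 2 and 4, the set $P\cap O$ is admissible and $\|a\|_{P\cap O}^2\le10T(t)$. Using (4), orthogonality and (5),
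$$\|r\|^2\le24\|r\|_{Q_0}^2\le24\|a\|_{Q_0}^2=O(w^2T(t)).\qquad∎$$

## D Margin or Denoising

**Lemma 7.** Suppose that both players know $o:S\to\mathbb R$ and Alice knows $r$ with $\|r\|\le1$. Put $\tilde z(x)=o(x)+\langle r,x\rangle$, and let $J$ be an integer with $2\le J\le(d/\varepsilon)^2$. There is an exchange of cost $\tilde O(J^6d^{7/8})$ that leaves Bob's point uniform on a set $S'$ and ends in one of two announced ways:

(a) $\Pr_{S'}(|\tilde z|\le J^{-3})\le8/J$;

(b) a final message from Alice gives Bob a vector $\hat r$ such that $\mathbb E_{S'}\langle r-\hat r,x\rangle^2$ has expectation $O(1/J)$ over that message.

*Proof.* Set
$$\kappa=d^{1/8},\qquad R_0=d^{5/8},\qquad\lambda=d^{-7/8},\qquad p_0=d^{-3}e^{-\lambda d}.$$
For $\xi\in\Xi=\{J^2,2J^2,\dots,J^3\}$, let $u_\xi=e^{i\xi\tilde z}$.

**Step 1: refining the set.** The players maintain the set $S'$ of points consistent with the transcript and an orthogonal projection $\Pi$. Initially these are $S$ and $I$. Write $y=\Pi x$, and take expectations over $S'$. They repeat the first applicable move below, with Alice announcing which one applies.

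- **M1.** If $\mathbb Eyy^\top$ has an eigenvalue above $\kappa$, remove its eigenvector from the range of $\Pi$.
- **M2.** Call $x,x'$ neighbors if $|\langle y,y'\rangle|>R_0$. This move applies if some point has more than $2p_0|S'|$ neighbors. While some remaining point $x_0$ has at least $p_0|S'|$ remaining neighbors, split those neighbors off as a part with center $x_0$. Bob names his part, or uses one bit to say that he is in the remainder. If he is in a part, remove the direction $\Pi x_0$ from the range of $\Pi$.
- **M3.** If $\|\mathbb E[(u_\xi-\mathbb Eu_\xi)yy^\top]\|_F^2>1/\lambda$ for some $\xi\in\Xi$, Bob uses the pointer (3) on $S'$.

The quantity $\|y\|^2$ starts at most $d$ and never increases. Move M1 lowers its conditional mean by more than $\kappa$, so M1 occurs at most $d^{7/8}$ times in expectation. Entering a part in M2 lowers $\|y\|^2$ by at least $R_0^2/d$. This happens at most $d^{3/4}$ times, at cost $O(\log(1/p_0))=O(d^{1/8})$ each.

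For M3, put $\bar u=u_\xi-\mathbb Eu_\xi$, and give $\bar u(x')$ the value zero when Bob passes. By (3),
$$\mathbb E\big[\bar u(x)\,\overline{\bar u(x')}\big]=\frac{\|\mathbb E[\bar u\,yy^\top]\|_F^2}{\kappa d}>d^{-1/4}.$$
The point $x'$ is determined by the coins and transcript, and $|\bar u|\le2$. By Cauchy–Schwarz, the move raises $|\mathbb E_{S'}u_\xi|^2$ by at least $d^{-1/2}/4$ in expectation. Each $|\mathbb E_{S'}u_\xi|^2$ is a submartingale bounded by $1$. Thus M3 occurs at most $4J\sqrt d$ times in expectation.

It remains to count the moves M2 that end in the remainder. If the remainder contains at least half of $S'$, then M2 does not apply to it. Such a move is followed by M1, M3 or the end of the step. If the remainder is smaller, Bob enters a part with probability at least $1/2$, so there are at most $2d^{3/4}$ such moves in expectation.

Step 1 therefore costs $\tilde O(Jd^{7/8})$, and the expected dimension of $\ker\Pi$ is $O(d^{7/8})$. At its end, put $\Sigma=\mathbb Eyy^\top$ and $D=\langle y,y'\rangle$ for independent points of $S'$. Then
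$$\mathbb ED^2=\|\Sigma\|_F^2\le\kappa d,\qquad\Pr(|D|>R_0)\le2p_0. \tag{6}$$

**Step 2: small Fourier coefficients.** Suppose that $|\mathbb Eu_\xi|\le1/J$ for every $\xi\in\Xi$. The function $|J^{-1}\sum_{\xi\in\Xi}u_\xi|^2$ then has mean at most $2/J$. When $|\tilde z|\le J^{-3}$, it is at least $\cos^21\ge1/4$. This gives (a).

**Step 3: a large Fourier coefficient.** Otherwise, Alice sends some $\xi\in\Xi$ with $|\mathbb Eu_\xi|>1/J$. She also sends approximations $\alpha$ of $\mathbb Eu_\xi$ and $r_0$ of $(I-\Pi)r$, each with error at most $\zeta/(dJ^3)$. The cost is $\tilde O(d^{7/8})$.

Put $r_1=\Pi r$ and $u=\exp\big(i\xi(o(x)+\langle r_0+r_1,x\rangle)\big)$. Since $|u-u_\xi|\le\zeta$ and M3 does not apply,
$$\xi|\alpha|\ge J/2,\qquad\|\mathbb E[(u-\alpha)yy^\top]\|_F^2\le2/\lambda. \tag{7}$$

Work in the range of $\Pi$ and put $s=\lambda/\xi^2$. Suppose first that Bob receives $\theta=r_1+\sqrt s\,\omega$, where $\omega$ is standard Gaussian. He can compute
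$$b(\theta)=\mathbb E\Big[y\exp\Big(i\xi\big(o(x)+\langle r_0+\theta,x\rangle\big)+\tfrac\lambda2\|y\|^2\Big)\Big].$$
Define
$$\chi_\omega(y)=e^{i\sqrt\lambda\langle\omega,y\rangle+\lambda\|y\|^2/2}-1-i\sqrt\lambda\langle\omega,y\rangle .$$
Since $\sqrt\lambda\,\omega=\xi(\theta-r_1)$, we have the exact identity
$$b(\theta)=\mathbb E[uy]+i\xi\alpha\,\Sigma(\theta-r_1)+n_\omega, \tag{8}$$
where
$$n_\omega=i\sqrt\lambda\,\mathbb E[(u-\alpha)yy^\top]\,\omega+\mathbb E[u\chi_\omega(y)y].$$

By (7), the first term of $n_\omega$ has expected squared norm at most $2$. Gaussian integration gives
$$\mathbb E_\omega\big[\chi_\omega(y)\overline{\chi_\omega(y')}\big]=e^{\lambda D}-1-\lambda D .$$
By (6), the second term therefore has expected squared norm at most
$$\lambda^2\,\mathbb E\big[|D|^3e^{\lambda|D|}\big]\le\lambda^2\big(eR_0\kappa d+2p_0d^3e^{\lambda d}\big)=O(1).$$
Here we used $\lambda R_0\le1$ and $\lambda^2R_0\kappa d=1$. Thus $\mathbb E_\omega\|n_\omega\|^2=O(1)$.

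Bob sets $\hat r=r_0+\hat r_1$, where
$$\hat r_1=\operatorname{Re}\,(\Sigma+I/J)^{-1}\Big(\Sigma\theta-\frac{b(\theta)}{i\xi\alpha}\Big).$$
By (8), the last bracket equals $\Sigma r_1-(\mathbb E[uy]+n_\omega)/(i\xi\alpha)$. Cauchy–Schwarz shows that $\mathbb E[uy]=\Sigma^{1/2}v$ for some complex vector $v$ with $\|v\|\le1$. Also, $\|\Sigma^{1/2}(\Sigma+I/J)^{-1}\|\le\sqrt J$. Hence
$$\|\Sigma^{1/2}(\hat r_1-r_1)\|\le\frac1{\sqrt J}+\frac2J\big(1+\sqrt J\,\|n_\omega\|\big).$$
The expected square of the right side is $O(1/J)$. Rounding $r_0$ contributes at most $\zeta$ to each inner product.

Finally, Alice must transmit $\theta$. On the halfspace $\langle\theta-r_1,r_1\rangle\le0$, the density ratio of $\mathcal N(r_1,sI)$ to $\mathcal N(0,sI)$ is at most $e^{1/(2s)}$. This halfspace has probability at least $1/2$ under the first law. By rejection sampling from public $\mathcal N(0,sI)$ vectors, Alice names a sample of $\mathcal N(r_1,sI)$ conditioned on the halfspace. The cost is $O(1+1/s)=O(J^6d^{7/8})$. Conditioning at most doubles the expected squared error, which proves (b). ∎

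## E Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Normalize as in (1), and take $t,O,C,\rho$ from Appendix C. Recall that $d=\Gamma^{24}$, $\nu(O)\le N/d$ and $\Phi_t=N+1$. Alice announces the first case that applies, and any subcase.

**Case 1: $\|\Sigma(O)\|_F^2>\Gamma$.** Lemma 5(a) gives rate $\tilde O((d+N^2)/\Gamma)=\tilde O(\Gamma^{23})$.

**Case 2: $\|\Sigma(O\setminus C)\|>\rho$.** Let $v$ be a top unit eigenvector of this matrix. For $x\in O\setminus C$,
$$\rho\langle v,x\rangle^2\le x^\top\Sigma(O)x<d/\Gamma^8,$$
so $\langle v,x\rangle^2=O(d/\Gamma^7)$. Apply (2) to $\mathbf 1_{O\setminus C}|\langle v,x\rangle|$. This gives a set satisfying Lemma 5(b) with
$$\eta=\Omega\big(1/(\Gamma\log d)\big),\qquad m=\Omega(\Gamma^6/\log d).$$
The rate is $\tilde O\big(\Gamma^2(d/\Gamma^3+\sqrt{dN})\big)=\tilde O(\Gamma^{23})$.

In the remaining cases, Lemma 6 is available. Apply (2) to $\min(|z|,t)$, and rescale $a$ and $t$ so that the resulting level is $h=1\le t$. Put $\delta=\nu(|z|\ge1)$ and $m=d\delta$. Then
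$$T(t)=O(\delta\log d),\qquad m=\Omega(\Gamma^{11}/\log d),\qquad\Phi_1=\tilde O(m).$$

**Case 3: $m\le\Gamma^{22}$.** Choose an anchor as follows.

- If $m\le\Gamma^{12}$, use Lemma 6 and put $\eta_0=\Gamma^{-2}$.
- Otherwise, use Lemma 2 at level $t$ and put $\eta_0=1$.

In both situations, the cost and dimension of the anchor are $\tilde O(m/\Gamma)$, and $\|r\|^2=O(\delta\log d/\eta_0)$. Let
$$E=\{|z|\ge1,\ |\langle r,x\rangle|\ge1/2\}.$$
Alice can compute the anchor and $E$ from the public coins before sending anything.

If $\nu(E)\ge\delta/2$, she does not send the anchor. Instead, she applies Lemma 5(b) to $E$ with $v=r/\|r\|$ and $\eta=\Omega(\eta_0/\log d)$. The rate is
$$\tilde O\big(\eta_0^{-2}(d/\sqrt m+\sqrt{dm})\big).$$
This is $\tilde O(\Gamma^{22.5})$ when $m\le\Gamma^{12}$, and $\tilde O(\Gamma^{23})$ otherwise.

If $\nu(E)<\delta/2$, she sends the anchor and an offset. Bob announces whether $\mathcal E=\{|o(x)|\ge1/4\}$ occurs. By Lemma 3,
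$$\Pr(\mathcal E,\ |z|\ge1)\ge\delta/2-\zeta,$$
$$\Pr(\mathcal E)\le\Pr(|z|\ge0.1)+\Pr(|\langle r,x\rangle|\ge0.1)+\zeta=\tilde O(\delta/\eta_0).$$
Lemma 4 gives rate $\tilde O(d/\Gamma+m/\eta_0)=\tilde O(\Gamma^{23})$.

**Case 4: $m>\Gamma^{22}$.** Here $\delta>\Gamma^{-2}$. Alice sends the anchor of Lemma 2 at level $t$. She also sends a power of two $\sigma\ge\|r\|$ with $\sigma^2=\Theta(\delta\log d)$, and an offset with $H=\lceil1+\sigma\sqrt d\rceil$. The cost is $\tilde O(N)$.

The players apply Lemma 7 to $o/\sigma$ and $r/\sigma$, with $J=\lceil c_0\log d/\varepsilon\rceil$ for a large constant $c_0$.

In outcome (a), they stop and output
$$\phi=\frac{(o(x),x)}{\sqrt{H^2+d}},\qquad u=\frac{(1,r)}{\sqrt{1+\|r\|^2}} .$$
Outside the failure event of Lemma 3 and an $8/J$ fraction of $S'$, the inner product has the correct sign. Its magnitude there is at least $\sigma J^{-3}/\tilde O(\sqrt d)\ge1/L$.

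In outcome (b), Bob rescales his estimate by $\sigma$ to obtain $\hat r$. He stops if $|o(x)+\langle\hat r,x\rangle|\ge1/2$, and outputs its sign as in Lemma 4. The probability of outcome (b) together with $|\langle r-\hat r,x\rangle|>1/4$ is $O(\sigma^2/J)\le\varepsilon\delta/10$. Outside this event and the failure event of Lemma 3, his sign is correct and he stops whenever $|z|\ge1$.

The gain $g$ is therefore at least $\delta/2$. The error is at most $8g/J+\varepsilon\delta/10+\zeta\le\varepsilon g$. The rate is
$$\tilde O\big(\Gamma^2(N+d^{7/8}/\varepsilon^6)\big)=\tilde O(\Gamma^{23}/\varepsilon^6).\qquad∎$$

*Proof of Theorem 1.* Repeat Lemma 1 on the indices consistent with the transcript until the protocol stops. The unconditional probabilities of stopping in the successive rounds sum to at most one. Hence the expected total length is at most $L$ and the total error is at most $\varepsilon$. In particular, the protocol stops almost surely.

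To compute $S_\pi$ and $\phi_\pi$, simulate Bob for every index, reading Alice's messages from $\pi$. If a message is malformed or a required object does not exist, set $S_\pi=\varnothing$. All positions in public sequences that must be inspected are at most $2^{|\pi|}$. Apart from these inspections and the search in Lemma 6, every computation takes expected polynomial time. ∎

## F Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Append a coordinate $1$ to each point. After a small change of threshold, $h$ agrees on the list with $\operatorname{sgn}\langle a,\cdot\rangle$, where no inner product vanishes.

By Jackson's theorem, there is a polynomial $Q$ of degree $D=O(L/\varepsilon)$ that is bounded by $1$ on $[-1,1]$ and is within $\varepsilon$ of $\operatorname{sgn}(s)$ for $1/L\le|s|\le1$. Boundedness implies that its coefficients have total absolute value $2^{O(D)}$.

Draw the coins of Theorem 1. For every string $\pi$ of length at most $L/\varepsilon$ and every monomial $\mu$ of degree at most $D$, include the feature
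$$i\mapsto\mathbf 1[i\in S_\pi]\,\mu(\phi_\pi(i)).$$
There are $\exp(\tilde O(L/\varepsilon))$ features, and none depends on $a$.

For fixed $a$ and fixed coins, the sets $S_\pi$ of the completed transcripts that actually occur are disjoint. Sum over those of length at most $L/\varepsilon$ to obtain
$$p(i)=\sum_\pi\mathbf 1[i\in S_\pi]\,Q\big(\langle u_\pi,\phi_\pi(i)\rangle\big).$$
Then $|p|\le1$. Since $\|u_\pi\|_1=O(\sqrt d)$, its coefficients have total absolute value $\exp(\tilde O(L/\varepsilon))$.

By Markov's inequality, the transcript is longer than $L/\varepsilon$ with probability at most $\varepsilon$. The protocol errs with probability at most $\varepsilon$. In all other cases $|p(i)-h(x_i)|\le\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

*Proof of Corollary 1.* Factor the matrix, so that its columns are points of $\mathbb R^d$ and its rows define halfspaces. Apply Theorem 2 with $\varepsilon=c$, and fix coins for which the error averaged over rows is at most $c$.

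Let $\chi_s$ be the $s$-th Hadamard row and $p_s$ the approximant of the $s$-th halfspace. With normalized inner products, Parseval's identity gives
$$c\le\mathbb E_s\langle\chi_s,p_s\rangle\le F\,\Big(\mathbb E_s\sum_{\varphi}\langle\chi_s,\varphi\rangle^2\Big)^{1/2}\le F^{3/2}2^{-\ell/2},$$
where $\varphi$ ranges over the features. Thus $\ell=O(\log F)=\tilde O(d^{23/24})$. ∎

## G Proof of Theorem 3

**A convex surrogate.** For $q\in\mathbb R^A$, define
$$\mathcal L(q,c)=\sum_jc_j|q_j|+\Big|1-\sum_jq_j\Big| .$$
This loss is convex and $2$-Lipschitz in $\ell_1$, and $\mathcal L(e_j,c)=c_j$. Decode $q$ by choosing action $j$ with probability $|q_j|/\|q\|_1$, or arbitrarily if $q=0$.

The expected cost is at most $\mathcal L(q,c)$. This is immediate when $\|q\|_1\ge1$. Otherwise, normalization adds at most $1-\|q\|_1\le|1-\sum_jq_j|$.

**Approximating a rule.** Draw examples $(x_i,c_i)_{i\le n}$, and apply Theorem 2 to the inputs with accuracy $\varepsilon/k$. Let $b_i\in[-1,1]^{F_1}$ list the products of at most $k$ features at index $i$, where $F_1\le(F+1)^k$.

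Fix a rule $f\in\mathcal F_k$ determined by halfspaces $h_1,\dots,h_k$, and let $p_1,\dots,p_k$ be their approximants. Let $q_i^*$ be the distribution of the action obtained by replacing the halfspaces with independent signs of means $p_l(i)$. Then
$$\|q_i^*-e_{f(x_i)}\|_1\le\sum_l|p_l(i)-h_l(x_i)| .$$
The vector $q_i^*$ is multilinear in the $p_l(i)$, with coefficients bounded by one. Hence $q_i^*=\Theta^*b_i$ for a matrix with $\|\Theta^*\|_F\le B:=A(2F)^k$. Moreover,
$$\mathbb E\,\frac1n\sum_i\mathcal L(\Theta^*b_i,c_i)\le R(f)+2\varepsilon .$$

**Learning.** Run projected online gradient descent over $\|\Theta\|_F\le B$ on the losses $\mathcal L(\Theta b_i,c_i)$. Their subgradients have norm at most $2\sqrt{AF_1}$. On every sequence, the regret is therefore $O(B\sqrt{AF_1n})$ [22]. Since $F$ does not depend on $n$, we can take $n=\Theta(B^2AF_1/\varepsilon^2)$. The decoded predictions then have expected average cost at most $R(f)+3\varepsilon$.

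The prediction at position $i$ uses all the inputs, but only the costs $c_1,\dots,c_{i-1}$. Choose $i$ uniformly, and store the other examples and the coins. Define $f_0(x)$ by placing $x$ in position $i$, rebuilding the features, and returning the prediction at that position.

A fresh example has the same law as $(x_i,c_i)$ and is independent of the stored data. Consequently,
$$\mathbb ER(f_0)\le\inf_{f\in\mathcal F_k}R(f)+3\varepsilon .$$
Stop any evaluation that exceeds $1/\varepsilon$ times the bound on its expected running time, and return a default action. This adds at most $\varepsilon$ to the expected risk and bounds the number of stored coins.

By Markov's inequality, $R(f_0)\le\inf_{\mathcal F_k}R+5\varepsilon$ with probability at least $\varepsilon/2$. Repeat the construction $O(\varepsilon^{-1}\log(1/\beta))$ times and select a rule on fresh validation data. With probability at least $1-\beta/2$, the selected rule $f_1$ has excess risk $O(\varepsilon)$.

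**Calibration.** For L2D, let $\mu_j=\mathbb E[Z\mid f_1(X)=j]$. Estimate these $K+1$ vectors by empirical means on fresh data. Move each estimate by at most $\varepsilon$ into the relative interior of $\Delta^K\times[0,1]$, and call the result $\hat\mu_j$. By Hoeffding's inequality, $\operatorname{poly}(K/\varepsilon)\log(1/\beta)$ examples suffice for
$$\sum_j\Pr(f_1(X)=j)\,\|\hat\mu_j-\mu_j\|_1\le2\varepsilon$$
to hold with probability at least $1-\beta/2$.

Put $\hat p(x)=\hat\mu_{f_1(x)}$. By Jensen's inequality, its calibration error is at most $2\varepsilon$. On the set $\{f_1=j\}$, the accuracy of its plug-in rule is at least that of action $j$ minus $\|\hat\mu_j-\mu_j\|_1$. The plug-in rule therefore has risk at most $R(f_1)+2\varepsilon$.

Finally, define
$$g_y=\log\hat p_y\quad(y\le K),\qquad g_{K+1}=\log\frac{\hat p_{K+1}\,(1-\max_{y\le K}\hat p_y)}{1-\hat p_{K+1}} .$$
The asymmetric softmax of [1] applies the ordinary softmax to the first $K$ scores. Its last coordinate is
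$$\frac{e^{g_{K+1}}}{\sum_{y\le K+1}e^{g_y}-\max_{y\le K}e^{g_y}} .$$
It therefore maps $g$ to $\hat p$. Rescaling $\varepsilon$ completes the proof. ∎

## H Limitations

The improvement is asymptotic, and the algorithm is not practical. The learned rule is not linear, and evaluating it also takes subexponential time. We count arithmetic operations and have not given a rounding analysis for the bit model. The bounds on communication, features and sample size do not depend on that choice.

The estimator is calibrated but takes at most $K+1$ values, so it need not approximate the conditional probabilities pointwise. Finally, our exponent is polynomial in $k/\varepsilon$. On the Boolean cube, the algorithm of [9] remains faster when $k$ is large or $\varepsilon$ is very small.
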